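\documentclass[11pt]{article}

\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\here}{\mathsf{here}}

\title{Tree Search With Distributional Predictions, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learning-augmented algorithm receives a prediction about its input and must make use of it without knowing how accurate it is. In search on trees, a target vertex is drawn from an unknown distribution $p$, the prediction is a distribution $\widehat p$, and a query to a vertex reveals the direction of the target. Dinitz and Dong proved that $O(H(p)+k\log\eta)$ expected queries suffice on trees of pathwidth $k$, where $H(p)$ is the entropy of $p$ and $\eta$ is its earth mover's distance from $\widehat p$. Their algorithm interleaves three search procedures in stages of doubling length.

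We give a short, self-contained proof of their theorem. Our algorithm is a single loop: query a weighted centroid, and return part of the eliminated weight to the remaining subtree. The analysis compares an upper bound and a lower bound on the total weight. It gives the slightly stronger guarantee $O(1+H(p)+k\log(1+\eta/k))$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Algorithms with predictions are given a guess about their input, typically learned from past data. The guess may be wrong, so we ask for a cost that is small when it is right and grows slowly with its error. Searching a sorted array is the standard illustration: if the predicted position is $d$ places from the target, the doubling search of \citet{BY76} needs $O(\log(2+d))$ comparisons, however long the array is.

An array is a path, and the same question can be asked on any tree. For a single predicted vertex at distance $d$ from the target, \citet{DDpoint} showed that the right bound is $O(k\log d)$, where $k$ is the pathwidth of the tree. Learned models usually output a distribution rather than one vertex, however. \citet{DILMNV24} studied such predictions on paths, and \citet{DDdist} extended the model to trees.

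\begin{definition}\label{def:problem}
An instance of \emph{Distributional Search on Trees} consists of a tree $T=(V,E)$ and two distributions $p,\widehat p$ on $V$. The algorithm sees only $T$ and $\widehat p$. A hidden target $t$ is drawn from $p$. A query to a vertex $v$ returns $\here$ if $v=t$, and otherwise returns the next vertex on the path from $v$ to $t$. The cost is the expected number of queries, up to and including the query to $t$.
\end{definition}

The main theorem of \citet{DDdist} is that a deterministic algorithm achieves cost $O(H(p)+k\log\eta)$, where $H(p)$ is the entropy of $p$ and $\eta$ is the earth mover's distance between the two distributions. The purpose of this paper is to prove that theorem more simply.

\section{Our Results}\label{sec:results}

We start from the two existing approaches.

\begin{enumerate}
\item On trees, \citet{DDdist} work in stages of doubling length. A stage makes weighted centroid queries, runs a second search to compress the boundary of the feasible subtree to two vertices, and then runs truncated point-prediction searches from both. The analysis uses four lemmas and the point-prediction theorem of \citet{DDpoint}, which in turn rests on a recursive spine decomposition and on doubling search. This is the only earlier proof for trees that we know of.
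\item On paths, \citet{Dong} found a much simpler method. Convolve $\widehat p$ once with a heavy-tailed distribution to obtain weights $w$, and run weighted median search, which finds $t$ within $1+\log(1/w(t))$ queries.
\end{enumerate}

The second argument does not carry over to trees, because pathwidth does not bound degrees. Suppose that $\widehat p$ is concentrated on the center of a star with $N$ leaves. However we spread one unit of weight in advance, some leaf $t$ has $\log(1/w(t))\ge\log N$. Yet if $p$ is concentrated on that leaf, then $H(p)=0$ and $k=\eta=1$.

Our solution is to spread weight only \emph{after} a query has eliminated it, when we know which way to send it. We always query a weighted centroid $v$. We then put at most half of the eliminated weight back, along two paths leading from $v$ into the remaining subtree, in amounts that decay polynomially with the distance from $v$.

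The total weight still falls by a constant factor with each query. On the other hand, we can follow a share of the weight that starts at any vertex $s$ as it hops along the path from $s$ to $t$. The two paths are chosen so that it hops at most $k+1$ times, and each hop loses only a factor polynomial in its length. The total weight therefore cannot become too small, and the search must end soon. There are no stages, no boundary vertices to compress, and no point-prediction subroutine.

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
Let $T$ have pathwidth at most $k$, and let $p$ and $\widehat p$ be any two distributions on its vertices, at earth mover's distance $\eta$. Given only $T$ and $\widehat p$, the deterministic Algorithm~\ref{alg:main} finds $t\sim p$ with an expected number of queries at most
\[
1+3H(p)+8(k+1)\log\left(1+\frac{\eta}{k+1}\right)
\;\le\;
13+3H(p)+16k\log\max\{1,\eta\}.
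\]
\end{restatable}

The right-hand side is the $O(H(p)+k\log\eta)$ bound of \citet[Theorem~2.1]{DDdist}. As in \citet{DILMNV24}, that expression has to be read with the logarithm truncated at zero and with an additive constant, since at least one query is always made. Our additive constant does not depend on $k$. The left-hand side is somewhat stronger; for instance, it is $O(H(p)+k)$ when $\eta=k\ge1$. This is consistent with the $\Omega(k\log\eta)$ lower bound of \citet{DDdist}, whose instances have $\eta\ge k^3/2$.

\paragraph{Robustness and Running Time.}
Let $n=|V|$. For a worst-case guarantee, run the algorithm on the average of $\widehat p$ and the uniform distribution. By inequality~\eqref{eq:sandwich} below, this adds less than $3$ to the bounds of Theorem~\ref{thm:main}, and its term $s=t$ shows that every target is found within $1+3\log(2n)$ queries. Each round takes $O(n)$ arithmetic operations once we have an optimal path decomposition, which for a tree can be computed in polynomial time \citep{EST94,Kinnersley92}.

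\section{Related Work}\label{sec:related}

\paragraph{Algorithms with Distributional Predictions.}
The theorem we reprove is due to \citet{DDdist}, and its case of paths to \citet{DILMNV24}. The closest work in technique is that of \citet{Dong}, who obtains optimal leading constants on paths. Two of our ingredients already appear there: spreading weight with a heavy tail, and passing from a bound for each target to $H(p)$ and $\eta$ by a coupling and two uses of Jensen's inequality (Lemma~6 of that paper). Our contribution is the rule for returning eliminated weight and its analysis in Lemma~\ref{lem:lower}.

\paragraph{Multiplicative Weights.}
Bounding a total weight from both sides is the method of the weighted majority algorithm \citep{LW94}, and passing part of the lost weight to other candidates is the idea behind the share updates of \citet{HW98}. Reweighting combined with median queries has been used to search graphs with erroneous answers \citep{EKS16,DTUW19} and with a moving target \citep{EKMS20}. Here the answers are correct and the target is fixed, and it is the prediction that moves.

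\paragraph{Search in Trees and Graphs.}
Weighted median search was analyzed by \citet{Mehlhorn75}; for centroid search on trees see \citet{OP06} and \citet{BGKK23}. The algorithm of \citet{DDpoint} is built on spines, the ``main paths'' of \citet{Suderman04}, whose deletion lowers the pathwidth. The forks of Section~\ref{sec:forks} are a variant of these paths, attached to the most recent query. None of the results cited in this section is used in our proof.

\section{Preliminaries and Notation}\label{sec:prelims}

Logarithms are in base $2$, and $H(p)=\sum_{t:p_t>0}p_t\log(1/p_t)$. We write $\dist$ for the distance in $T$. Subtrees are connected, and we identify them with their vertex sets. For weights $w$ and a vertex set $S$, let $w(S)=\sum_{z\in S}w(z)$.

\begin{definition}[Earth mover's distance]
A \emph{coupling} is a function $\pi:V\times V\to\mathbb R_{\ge0}$ with $\sum_s\pi(t,s)=p_t$ for all $t$ and $\sum_t\pi(t,s)=\widehat p_s$ for all $s$. The \emph{earth mover's distance} $\eta$ is the least value of $\sum_{t,s}\pi(t,s)\dist(s,t)$ over all couplings.
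\end{definition}

\begin{definition}[Pathwidth]
A \emph{path decomposition} of $T$ is a sequence of vertex sets, called \emph{bags}, such that the bags containing any given vertex form a nonempty consecutive run, and any two adjacent vertices share a bag. The tree has \emph{pathwidth at most $k$} if it has a path decomposition with at most $k+1$ vertices in each bag.
\end{definition}

We fix a path decomposition of $T$ whose largest bag is as small as possible, and write $K=k+1$. Every bag then has at most $K$ vertices.

\begin{definition}[Weighted centroid]
Given nonnegative weights $w$ on a subtree $F$, a vertex $v\in F$ is a \emph{$w$-centroid} if $w(C)\le w(F)/2$ for every component $C$ of $F-v$.
\end{definition}

Any $v\in F$ minimizing $\sum_{z\in F}w(z)\dist(v,z)$ is a $w$-centroid, since a step into a component with more than half of the weight would decrease this sum.

\section{Main Algorithm and Analysis}\label{sec:main}

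We first say where eliminated weight is sent, then state the algorithm, and then count its queries.

\subsection{The Fork of a Subtree}\label{sec:forks}

Let $C$ be a subtree, and let $v\notin C$ be adjacent to $y\in C$. Choose $a\in C$ in the first bag that meets $C$, and $b\in C$ in the last bag that meets $C$. The \emph{fork of $C$ from $v$} is the union $Y\subseteq C$ of the path from $y$ to $a$ and the path from $y$ to $b$.

\begin{lemma}[Forks]\label{lem:fork}
The fork $Y$ is a subtree with at most two vertices at each distance from $v$, and it meets every bag that meets $C$.
\end{lemma}

\begin{proof}
The first claim holds because both paths start at $y$ and lead away from $v$. Since $Y$ is connected and adjacent vertices share a bag, the bags meeting $Y$ are consecutive. They include the first and the last bag that meet $C$.
\end{proof}

\subsection{The Distributional Algorithm}

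Algorithm~\ref{alg:main} maintains the subtree $F$ of vertices consistent with the answers so far, together with weights $w$ on $F$. Ties are broken by a fixed order on $V$. We call one pass through the loop a \emph{round}. Each unsuccessful round removes $v$ from $F$ and keeps $t$, so the algorithm eventually queries $t$.

\begin{algorithm}[ht]
\caption{Centroid Search with Recycled Weight}
\label{alg:main}
\begin{algorithmic}[1]
\State $F\leftarrow V$ and $w\leftarrow\widehat p$
\Loop
    \State Query a $w$-centroid $v$ of $F$, and \Return $v$ if the answer is $\here$
    \State Let $C$ be the component of $F-v$ containing the answer $y$
    \State Let $Y$ be the fork of $C$ from $v$, and let $m\leftarrow w(F\setminus C)$
    \State Add $m/(1+\dist(v,z))^3$ to $w(z)$ for each $z\in Y$
    \State $F\leftarrow C$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Fix the target $t$. We bound $w(F)$ from above and from below.

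\begin{lemma}[Weight decays]\label{lem:upper}
At the start of round $i$, we have $w(F)\le(3/4)^{i-1}$.
\end{lemma}

\begin{proof}
At the start of round $1$ the weight is $1$. An unsuccessful round removes weight $m\ge w(F)/2$, because $v$ is a $w$-centroid. By Lemma~\ref{lem:fork}, the weight it adds is at most
\[
2m\sum_{j\ge2}\frac1{j^3}\le 2m\left(\frac18+\int_2^\infty\frac{dr}{r^3}\right)=\frac m2 .
\]
The net loss is therefore at least $m/2\ge w(F)/4$.
\end{proof}

The lower bound says that predicted mass near the target is never entirely lost. For real $d\ge0$, let
\[
f(d)=\left(1+\frac dK\right)^{-3K}.
\]

\begin{lemma}[Weight survives]\label{lem:lower}
At the start of every round, we have $w(F)\ge\sum_{s\in V}\widehat p_s\,f(\dist(s,t))$.
\end{lemma}

\begin{proof}
For the analysis only, place a token of value $\widehat p_s$ on each vertex $s$. In each unsuccessful round, let $x$ be the vertex of the fork $Y$ nearest to $t$. Since $Y$ is a subtree,
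\begin{equation}\label{eq:gate}
\text{the path from any vertex of $Y$ to $t$ contains $x$.}
\end{equation}
Move every token in $F\setminus C$ to $x$, and divide its value by $(1+\dist(v,x))^3$.

The tokens always lie in the current $F$, and by induction the tokens on any vertex have total value at most its weight. Indeed, the moved tokens had total value at most $m$, so they bring at most $m/(1+\dist(v,x))^3$ to $x$, which is the amount the algorithm adds to $w(x)$. It thus suffices to show that the token starting at $s$ keeps at least a fraction $f(d)$ of its value, where $d=\dist(s,t)$.

\emph{Its moves have total length at most $d$.} Suppose that the token moves from $u\in F\setminus C$ to $x$, and let $\ell=\dist(u,x)$ be the length of the move. The path from $u$ to $t$ contains $v$ and then $y\in Y$, so by~\eqref{eq:gate} it contains $x$, at or after $y$. Hence the move brings the token exactly $\ell$ closer to $t$. Also $\dist(v,x)\le\ell$, so the move divides its value by at most $(1+\ell)^3$.

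\emph{It moves at most $K$ times.} Fix a bag $B$ containing $t$, and consider a move to a vertex $x$ of a fork $Y\subseteq C$. Since $t\in B\cap C$, Lemma~\ref{lem:fork} gives a vertex $z\in B\cap Y$, and $z$ is in $F$ at the end of this round. At the end of the round in which the token next moves, $x$ is no longer in $F$. Neither is $z$, by~\eqref{eq:gate}, because $F$ is connected and contains $t$. As $F$ only shrinks, the values of $|B\cap F|$ at the ends of the rounds in which the token moves are strictly decreasing. They all lie in $\{1,\dots,K\}$, so there are at most $K$ moves.

Let $\ell_1,\dots,\ell_K$ be the lengths of the moves so far, padded with zeros. By the AM--GM inequality, the fraction of its value that the token keeps is at least
\[
\prod_{j=1}^K(1+\ell_j)^{-3}\ge\left(1+\frac{\ell_1+\dots+\ell_K}{K}\right)^{-3K}\ge f(d).\qedhere
\]
\end{proof}

It remains to compare the two bounds and average over the target.

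\MainTheorem*

\begin{proof}
Let $Q(t)$ be the number of queries made when the target is $t$. Lemmas~\ref{lem:upper} and~\ref{lem:lower}, applied at the start of the last round, give
\begin{equation}\label{eq:sandwich}
(3/4)^{Q(t)-1}\ge\sum_{s\in V}\widehat p_s\,f(\dist(s,t)).
\end{equation}
Let $\pi$ be an optimal coupling. For $t$ with $p_t>0$, put $\eta_t=\sum_s\frac{\pi(t,s)}{p_t}\dist(s,t)$, so that $\mathbb E_{t\sim p}[\eta_t]=\eta$. Since $\widehat p_s\ge\pi(t,s)$ and $f$ is convex,
\[
(3/4)^{Q(t)-1}\ge p_t\sum_{s\in V}\frac{\pi(t,s)}{p_t}f(\dist(s,t))\ge p_t\,f(\eta_t).
\]
Taking logarithms and using $1/\log(4/3)<5/2$, we obtain
\[
Q(t)\le1+3\log\frac1{p_t}+8K\log\left(1+\frac{\eta_t}{K}\right).
\]
The first bound of the theorem follows by taking the expectation over $t\sim p$, since the logarithm is concave.

For the second bound, $1+\eta/K\le(1+1/K)\max\{1,\eta\}$ gives
\[
8K\log(1+\eta/K)\le 8\log e+8K\log\max\{1,\eta\}.
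\]
Here $8\log e<12$, and $K\le2k$ if $k\ge1$. If $k=0$, then $T$ is a single vertex and $\eta=0$, so the last term vanishes.
\end{proof}

\subsection*{AI use statement}
The proof and the text of this paper were produced by Claude, an AI system. Ideas that come from earlier work are credited in Sections~\ref{sec:results} and~\ref{sec:related}.

\end{document}
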